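\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,framed}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Switches}{\mathrm{Switches}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online learning with limited switching\\ against an adversary with limited adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that rarely switches between $n$ actions can learn well against an oblivious adversary, and not at all against an adaptive one. This paper determines what happens in between, when the adversary may react to the algorithm $K$ times, at moments unknown to the algorithm. For Prediction From Experts (PFE) with unit switching costs over $T$ rounds, we show that the minimax rate is $\Theta(\sqrt{T\log n}+K^{2/3}T^{1/3})$, capped at $T$. In particular, $T^{1/4}$ reactions do not change the order of the regret. One efficient algorithm attains this rate for all $K$, with sub-Gaussian tails at all confidence levels. It comes from a general reduction that makes randomized online algorithms robust to limited adaptivity.

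For a hard budget of $S$ switches, we show that the minimax rate is $\Theta(\sqrt{T\log n}+T\log n/S+K\sqrt{T/S}+K^2T/S^2)$, again capped at $T$. The case $K=0$ of these results answers both open questions on PFE raised by Altschuler and Talwar (2018). We also determine the rates for Multi-Armed Bandits (MAB) up to logarithmic factors. There adaptivity costs $KT/S$ or $nKT/S$, depending on what the adversary can see.
\end{abstract}

\section{Introduction}

\emph{Prediction From Experts} (PFE) and the adversarial \emph{Multi-Armed Bandit} (MAB) problem are repeated games with $T$ rounds and $n\ge2$ actions. In round $t$ an algorithm plays $i_t\in[n]$ and pays $\ell_t(i_t)$, where an adversary chooses $\ell_t\in[0,1]^n$. The algorithm then observes all of $\ell_t$ in PFE, and only $\ell_t(i_t)$ in MAB. Its performance is measured by
\[
\Regret:=\sum_{t=1}^T\ell_t(i_t)-\min_{i\in[n]}\sum_{t=1}^T\ell_t(i).
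\]
Changing a route, a portfolio or a supplier is expensive, so one also wants few rounds with $i_t\ne i_{t-1}$. In the \emph{switching-cost} setting, each such round costs $c\ge1$. In the \emph{switching-budget} setting of \citet{AT}, there may never be more than $S$ of them.

\paragraph{Adaptivity as a resource.} The theory of both settings assumes an \emph{oblivious} adversary, whose losses do not depend on the algorithm's actions. Some assumption is needed: by always punishing the previous action, an adaptive adversary forces regret $(T-1)/2-S$ \citep[Appendix A]{AT}. But an action that is held for a long time is easily noticed. A supplier occasionally reprices, and a competitor occasionally learns our position. How much of this can be tolerated? We measure adaptivity in two ways, one generous to the adversary and one restrictive.

\begin{itemize}
\item \textbf{$K$ revisions.} The adversary starts with a \emph{plan} $P_0$, which is a sequence of $T$ loss vectors. In round $t$ it sees $i_t$ and the algorithm's entire internal state. It then chooses a plan $P_t$ that agrees with $P_{t-1}$ before round $t$, and $\ell_t$ is the $t$th entry of $P_t$. The number of revisions so far is $K_t:=|\{s\le t:P_s\neq P_{s-1}\}|$, and we require $K_T\le K$.
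\item \textbf{$K$ looks.} The adversary sees nothing, except that in at most $K$ rounds $t$ it may ask for $i_{t-1}$ before choosing $\ell_t$.
\end{itemize}
Once its coins are fixed, an adversary with $K$ looks needs at most $K$ revisions. In both models, $K=0$ is the oblivious case and $K=T$ includes every adaptive adversary.

\paragraph{Remark on who knows what.} The algorithm is never told when a look or revision occurs. The adversary may randomize, but cannot see coins that the algorithm has not yet tossed. Regret is computed on the losses that actually occur.

\subsection{Previous work}

The \emph{minimax rate} is the smallest worst-case expected regret that an algorithm can guarantee. With switching costs, it includes the term $c\cdot\Switches$.

\paragraph{Previous work on PFE.} Against oblivious adversaries, the switching-cost rate is $\Theta(\sqrt{cT\log n})$ \citep{KV,GVW,DLN}. \citet{AT} gave the first high-probability bound, $O(\sqrt{cT\log n\log(1/\delta)})$, with an algorithm tuned to $\delta$. They also found the switching-budget rate up to a factor of $\log T$. They asked whether this factor can be removed, and whether one algorithm can serve all $\delta$.

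\paragraph{Previous work on MAB.} Mini-batching \citep{ADT} is optimal up to logarithmic factors against oblivious adversaries, for both costs \citep{DDKP} and budgets \citep{AT}. \citet{Gan} recently found the exact logarithmic factor for unit costs.

\paragraph{Previous work on adaptivity.} The gap between oblivious and adaptive adversaries is a classical topic in competitive analysis \citep{BBKTW}. Our revision model is the bounded interruptions model of \citet{SSS}, who introduced it for streaming algorithms. In online learning, \citet{ADT} and \citet{CDS} restrict the adversary's memory instead, and study policy regret. On convex domains, where one can play a mixture of actions, limited switching is feasible even against fully adaptive adversaries \citep{CYLK,SK}. We know of no earlier study of the trade-off between $K$ and the number of switches.

\begin{table}[ht]
\centering
\caption{Minimax rates. Each rate is the oblivious term plus the term for adaptivity, capped at $T$. The PFE rows are tight up to constants, and the MAB row up to logarithmic factors. For budgets against looks we assume $S\le T/12$. The last two columns are new.}
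\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|l|c|c|c|}
\hline
&\textbf{Oblivious term}&\textbf{$K$ looks}&\textbf{$K$ revisions}\\\hline
PFE, cost $c$&$\sqrt{cT\log n}$&$(cK)^{2/3}T^{1/3}$&$(cK)^{2/3}T^{1/3}$\\\hline
PFE, budget $S$&$\sqrt{T\log n}+T\log n/S$&$K\sqrt{T/S}+K^2T/S^2$&$K\sqrt{T/S}+K^2T/S^2$\\\hline
MAB, budget $S$&$T\sqrt{n/S}$&$KT/S$&$nKT/S$\\\hline
\end{tabular}
\end{table}

\subsection{Our contributions}

The obvious defense is to redraw the action every $B$ rounds, so that a look is worth at most $B$. This suggests that adaptivity costs $\sqrt{cKT}$ under switching costs and $KT/S$ under a budget. For PFE we show that the true price is polynomially smaller, and that it is the same for looks and revisions (Table~\ref{tab}).

In Section~\ref{sec:cost} we give an optimal algorithm for switching costs that needs neither $K$ nor $\delta$. Already for $K=0$, it improves the tail bound of \citet{AT} to $O(\sqrt{cT\log(n/\delta)})$ and answers their question about uniformity. The underlying reduction applies to arbitrary randomized online algorithms with bounded costs.

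In Section~\ref{sec:budget} we find the switching-budget rate up to constants, which for $K=0$ removes the factor $\log T$. Two thresholds emerge. Adaptivity is free up to $K\asymp\sqrt{S\log n}$, and it rules out learning only at $K\asymp S$. In Section~\ref{sec:mab} we turn to MAB. There the obvious defense is optimal against looks, and revisions are $n$ times more damaging.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\ip{p}{g}=\sum_ip(i)g(i)$. Products, absolute values and inequalities of functions on $[n]$ are pointwise. Constants in $O$, $\Omega$ and $\Theta$ are universal, and a tilde hides logarithmic factors in $n$ and $T$. Throughout, $0\le K\le T$ and $1\le S\le T$.

A \emph{forecaster} is a deterministic rule that maps $\ell_1,\dots,\ell_{t-1}$ to a distribution $p_t$ on $[n]$. Its \emph{movement} is $v_t:=\frac12\|p_{t+1}-p_t\|_1$, where $p_{T+1}:=p_T$. Our main example is Hedge, $p_t\propto\exp(-\eta\sum_{s<t}\ell_s)$. It has regret at most $\log n/\eta+\eta T/8$ \citep[Theorem 2.2]{CL}, and $v_t\le\eta$ because $p_{t+1}\ge e^{-\eta}p_t$. So for any $c>0$, the choice $\eta=\sqrt{\log n/((1+c)T)}$ gives, on every sequence of at most $T$ losses,
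\begin{equation}\label{eq:hedge}
\sum_t\big(\ip{p_t}{\ell_t}+24c\,v_t\big)-\min_i\sum_t\ell_t(i)\le25\sqrt{(1+c)T\log n}.
\end{equation}

\section{Switching-cost PFE: one algorithm for every level of adaptivity}\label{sec:cost}

This section proves the upper bound in the following theorem. The lower bound is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:cost}
For $c\ge1$, the minimax rate of $c$-switching-cost PFE against $K$ looks or $K$ revisions is
\[
\Theta\Big(\min\big\{T,\ \sqrt{cT\log n}+(cK)^{2/3}T^{1/3}\big\}\Big).
\]
Moreover, there is an algorithm that depends only on $T,n,c$, takes $O(n)$ time per round, and satisfies the following for every adversary and every $\delta\in(0,\frac12)$. With probability at least $1-\delta$,
\[
\Regret+c\cdot\Switches\le O\Big(\sqrt{cT\log(n/\delta)}+(cK_T)^{2/3}T^{1/3}\Big).
\]
\end{theorem}

Subsection~\ref{sub:frame} states the reduction, and Subsections~\ref{sub:tilt} and~\ref{sub:value} analyze it. Subsection~\ref{sub:tune} deduces the theorem, and Subsection~\ref{sub:general} treats other online problems.

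\subsection{Framework for making a forecaster robust to revisions}\label{sub:frame}

A bound such as \eqref{eq:hedge} holds on every loss sequence, however it was generated. The difficulty is to realize the forecaster's loss with a single action that seldom changes. We use two ideas.

The first is to \emph{flush}. For each action we keep a counter of its loss relative to the forecaster. When the counter leaves $[-y,y]$, we reset it, and we redraw our action if it is the one concerned. The redraws are arranged so that the marginal law of our action stays correct. An adversary who knows our action can then gain only $O(y)$ before that knowledge becomes useless.

If the counters behave like random walks, flushing causes about $T/y^2$ switches. In the worst case it causes $T/y$, which is no better than the obvious defense. However, a counter that repeatedly reaches $\pm y$ in far fewer than $y^2$ steps has momentum, and one can bet on momentum. The second idea is therefore to \emph{tilt} the forecaster slightly toward actions with negative counters. The tilt earns enough to pay for the extra flushes. For $c=1$ the total overhead is $T/y^2+Ky$, whose minimum has order $K^{2/3}T^{1/3}$.

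The sampling step is a variant of the lazy sampling of \citet{GVW}. That a path smoother than Brownian motion can be traded at a profit is known in game-theoretic probability \citep{Vovk}, and \citet{Gan} profits from temporal correlations in a bandit problem.

\begin{framed}
\noindent\textbf{Algorithm $\TF(c,y)$ (Tilt and Flush).} The inputs are a forecaster, a price $c>0$, and a threshold $y\ge\max\{1,48c\}$. Put $\theta:=24c/y^2$, so that $2\theta y\le1$. Set $Z_1:=0$ and $q_1:=p_1$, and draw $i_1\sim q_1$. After round $t$:
\begin{enumerate}
\item \emph{Count.} Let $r_t:=\ell_t-\ip{p_t}{\ell_t}$ and $F_t:=\{i:|Z_t(i)+r_t(i)|>y\}$. Set $Z_{t+1}:=0$ on $F_t$, and $Z_{t+1}:=Z_t+r_t$ elsewhere.
\item \emph{Tilt.} Set $q_{t+1}:=p_{t+1}\cdot\big(1-\theta Z_{t+1}+\theta\ip{p_{t+1}}{Z_{t+1}}\big)$.
\item \emph{Flush.} Let $d_t:=\ip{p_t}{|r_t|}$, $f_t:=p_t(F_t)$, $\alpha_t:=\min\{1,\theta d_t+3f_t+3v_t\}$, and
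\[
\rho_t(i):=\begin{cases}1&\text{if $i\in F_t$ or $q_t(i)=0$,}\\
1-(1-\alpha_t)\min\{1,q_{t+1}(i)/q_t(i)\}&\text{otherwise.}\end{cases}
\]
With probability $1-\rho_t(i_t)$, set $i_{t+1}:=i_t$. Otherwise \emph{jump}: draw $i_{t+1}$ from
\[
\nu_t:=\big(q_{t+1}-(1-\rho_t)q_t\big)/\bar\rho_t,\qquad\text{where }\bar\rho_t:=\ip{q_t}{\rho_t}.
\]
If $\bar\rho_t=0$, take $\nu_t:=q_{t+1}$.
\end{enumerate}
\end{framed}

Let $J_t$ indicate a jump after round $t$. Every switch is a jump. The algorithm's excess cost over the forecaster is
\[
X_t:=\sum_{s\le t}\big(r_s(i_s)+cJ_s-24c\,v_s\big).
\]

\begin{proposition}\label{prop:main}
Against any adversary, $\TF(c,y)$ satisfies, for all $t\le T$,
\[
X_t\le\frac{96c(1+c)}{y^2}\sum_{s\le t}d_s+20y(K_t+1)+M_t.
\]
Here $(M_t)$ is a supermartingale with $M_0=0$ and $\Prob(\max_tM_t\ge x)\le\exp(-cx/(441y^2))$ for all $x>0$.
\end{proposition}

Note that $d_s\le\min\{1,2\ip{p_s}{\ell_s}\}$ and that nothing depends on $n$. We will also use the proposition for runs that start and end at stopping times. To do so, condition on the history before the first draw, and let an abandoned run continue virtually with no further revisions.

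We first check that the algorithm is well defined.

\begin{lemma}\label{lem:kernel}
On every loss sequence, $q_t$ and $\nu_t$ are distributions, and:
\begin{enumerate}
\item[(i)] Step 3 maps the law $q_t$ to the law $q_{t+1}$;
\item[(ii)] $\rho_t\ge\alpha_t$, $\ \bar\rho_t\le2\alpha_t$, and $\nu_t\ge q_{t+1}/2$;
\item[(iii)] $\ip{q_t}{r_t}=-\theta\ip{p_t}{Z_tr_t}$, and $|\ip{q_t}{r_t}|\le y\alpha_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bar Z_t:=\ip{p_t}{Z_t}$ and $u_t:=1-\theta(Z_t-\bar Z_t)$, so that $q_t=p_tu_t$. Since $|Z_t|\le y$ and $2\theta y\le1$, we have $0\le u_t\le2$. Also $\ip{p_t}{u_t}=1$, so $q_t$ is a distribution. Part (iii) follows from $\ip{p_t}{r_t}=0$ and $\theta d_t\le\alpha_t$.

Next, using $\ip{p_t}{r_t}=0$ and $|Z_t+r_t|\le2y$,
\[
|\bar Z_{t+1}-\bar Z_t|=\Big|\ip{p_{t+1}-p_t}{Z_{t+1}}-\sum_{i\in F_t}p_t(i)\big(Z_t(i)+r_t(i)\big)\Big|\le2y(v_t+f_t).
\]
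Hence $|u_{t+1}-u_t|\le\theta|r_t|+v_t+f_t$ outside $F_t$. Since $(q_t-q_{t+1})_+\le p_t|u_t-u_{t+1}|+2(p_t-p_{t+1})_+$, we get
\[
\mu:=q_t(F_t)+\sum_{i\notin F_t}\big(q_t(i)-q_{t+1}(i)\big)_+\le2f_t+(\theta d_t+v_t+f_t)+2v_t.
\]
As $\mu\le1$, this shows $\mu\le\alpha_t$.

The retained mass $(1-\rho_t)q_t$ vanishes on $F_t$ and equals $(1-\alpha_t)\min\{q_t,q_{t+1}\}$ elsewhere. Therefore $\bar\rho_t=1-(1-\alpha_t)(1-\mu)\le2\alpha_t$. The function $q_{t+1}-(1-\rho_t)q_t$ is at least $\alpha_tq_{t+1}$ and has total mass $\bar\rho_t$. So $\nu_t$ is a distribution with $\nu_t\ge q_{t+1}/2$. Part (i) and the bound $\rho_t\ge\alpha_t$ hold by definition.
\end{proof}

\subsection{The tilt pays for the flushes}\label{sub:tilt}

Charge action $i$ the amount $g_t(i):=r_t(i)+2c\rho_t(i)$ in round $t$, and let $\bar g_t:=\ip{q_t}{g_t}$. Jumps are charged twice their price here. The surplus will absorb the random fluctuations.

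\begin{lemma}\label{lem:pay}
On every loss sequence and for every $t$,
\[
\sum_{s\le t}\bar g_s\le24c\sum_{s\le t}v_s+\frac{96c(1+c)}{y^2}\sum_{s\le t}d_s.
\]
\end{lemma}

\begin{proof}
Let $W_s:=\ip{p_s}{Z_s^2}$. Resetting a counter lowers its square by at least $y^2$. Since $0\le Z_{s+1}^2\le y^2$ and $r_s^2\le|r_s|$,
\[
W_{s+1}\le\ip{p_s}{Z_{s+1}^2}+y^2v_s\le W_s+2\ip{p_s}{Z_sr_s}+d_s-y^2f_s+y^2v_s.
\]
Multiply by $\theta/2$, and use Lemma~\ref{lem:kernel}(iii) and $\theta y^2/2=12c$:
\[
\ip{q_s}{r_s}\le\tfrac\theta2(W_s-W_{s+1}+d_s)+12c\,v_s-12c\,f_s.
\]
By Lemma~\ref{lem:kernel}(ii), $2c\bar\rho_s\le4c\theta d_s+12c\,v_s+12c\,f_s$. When we add these two inequalities, the terms in $f_s$ cancel. Sum over $s$, using $W_1=0$, $W_{t+1}\ge0$ and $\theta(\frac12+4c)\le96c(1+c)/y^2$.
\end{proof}

\subsection{Controlling the value of a revision}\label{sub:value}

On a fixed loss sequence, the actions of $\TF$ form a Markov chain. For such a sequence, define
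\[
h_t(i):=\E\Big[\sum_{s=t}^T\big(g_s(i_s)-\bar g_s\big)\Big]\quad\text{for the chain started at }i_t=i,\qquad h_{T+1}:=0.
\]
This is what the sequence gains from the algorithm being at $i$, compared with a fresh draw from $q_t$.

\begin{lemma}\label{lem:value}
For every fixed loss sequence and all $t$ and $i$, we have $|h_t(i)|\le10y$.
\end{lemma}

\begin{proof}
Let $H:=\max_{t,i}|h_t(i)|$. Start the chain at $i_t=i$. Let $\tau$ be the first round after which it jumps, with $\tau:=T$ if it never does.

Action $i$ is not in $F_s$ for any $t\le s<\tau$, since that would force a jump. Therefore
\[
\Big|\sum_{s=t}^\tau r_s(i)\Big|=|Z_\tau(i)+r_\tau(i)-Z_t(i)|\le3y.
\]
By Lemma~\ref{lem:kernel}, $|\ip{q_s}{r_s}|\le y\rho_s(i)$ and $|\rho_s(i)-\bar\rho_s|\le\rho_s(i)$. Thus
\[
|g_s(i)-\bar g_s-r_s(i)|\le(y+2c)\rho_s(i)\le2y\rho_s(i).
\]
Moreover, $\E\sum_{s=t}^\tau\rho_s(i)$ is the probability that a jump occurs, and so is at most $1$. Hence rounds $t,\dots,\tau$ contribute at most $5y$ to $|h_t(i)|$.

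Given a first jump after round $s$, the later rounds contribute $\ip{\nu_s}{h_{s+1}}$. Lemma~\ref{lem:kernel}(i) implies $\ip{q_{s+1}}{h_{s+1}}=0$. By Lemma~\ref{lem:kernel}(ii), $\nu_s-q_{s+1}/2$ is nonnegative with total mass $1/2$. So $|\ip{\nu_s}{h_{s+1}}|\le H/2$. Altogether, $H\le5y+H/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $h^s$ be the function above for the plan $P_s$. Let $\E_s$ denote expectation given everything up to and including the choice of $P_s$. The objects $g_s,\bar g_s,\rho_s,\nu_s$ depend only on $\ell_1,\dots,\ell_s$, so they are the same under $P_s$ as in the actual game. Consequently,
\begin{equation}\label{eq:rec}
h^s_s(i_s)=g_s(i_s)-\bar g_s+\E_s\,h^s_{s+1}(i_{s+1}).
\end{equation}
Define
\[
Y_s:=h^s_{s+1}(i_{s+1})-h^s_{s+1}(i_s)+cJ_s,\qquad M_s-M_{s-1}:=Y_s-\E_sY_s-c\rho_s(i_s).
\]
Then $(M_s)$ is a supermartingale, and \eqref{eq:rec} rearranges to
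\[
r_s(i_s)+cJ_s=\bar g_s+h^s_s(i_s)-h^s_{s+1}(i_{s+1})+M_s-M_{s-1}.
\]
Sum this over $s\le t$. The terms in $h$ add up to
\[
h^1_1(i_1)-h^t_{t+1}(i_{t+1})+\sum_{s=2}^t\big(h^s_s(i_s)-h^{s-1}_s(i_s)\big).
\]
A summand vanishes unless $P_s\ne P_{s-1}$. By Lemma~\ref{lem:value}, the total is at most $20y(K_t+1)$. Applying Lemma~\ref{lem:pay} to the realized losses gives the bound on $X_t$.

For the tail, put $\lambda:=c/(441y^2)$. We have $|Y_s|\le21yJ_s$, so $|\lambda Y_s|\le1$ and $\E_sY_s^2\le441y^2\rho_s(i_s)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E_s\,e^{\lambda(Y_s-\E_sY_s)}\le e^{\lambda^2\E_sY_s^2}\le e^{\lambda c\rho_s(i_s)}.
\]
Thus $e^{\lambda M_s}$ is a nonnegative supermartingale, and Ville's maximal inequality finishes the proof.
\end{proof}

\subsection{Adapting to unknown $K$ and $\delta$}\label{sub:tune}

The algorithm can observe $X_t$. A large value is due either to many revisions or to bad luck, and both call for a smaller threshold.

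\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:cost}]
Never switching costs at most $T$, so assume $c\le T$. Run one copy of Hedge throughout, tuned as in \eqref{eq:hedge}. Play in epochs $j=0,1,\dots$, with
\[
y_j:=2^{-j}(c^3T)^{1/4},\qquad Q_j:=1000\,c^2T/y_j^2=1000\cdot4^j\sqrt{cT}.
\]
If $y_j\ge48c$, epoch $j$ runs a fresh copy of $\TF(c,y_j)$ and ends when that copy's excess cost exceeds $Q_j$. If $y_j<48c$, it keeps the current action until the game ends.

An epoch of the first kind has excess cost at most $Q_j+1+2c\le3Q_j$, including the switch to the next epoch. An epoch of the second kind has excess cost at most $T\le3Q_j$. So if $j^*$ is the last epoch, \eqref{eq:hedge} gives
\[
\Regret+c\cdot\Switches\le25\sqrt{2cT\log n}+4Q_{j^*}.
\]

Call epoch $j$ \emph{unlucky} if its supermartingale reaches $441c^2T/y_j^2$. By Proposition~\ref{prop:main}, this has probability at most $\exp(-c^3T/y_j^4)=\exp(-16^j)$. Let $j_0$ be the least $j$ with $16^j\ge\log(2/\delta)$. With probability at least $1-\delta$, no epoch $j\ge j_0$ is unlucky. Assume this event.

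If $j^*\le j_0$, then $Q_{j^*}=O(\sqrt{cT\log(1/\delta)})$. Otherwise, epoch $j=j^*-1$ ended without being unlucky, and Proposition~\ref{prop:main} yields
\[
1000\,c^2T/y_j^2<(192+441)\,c^2T/y_j^2+20y_j(K_T+1).
\]
Hence $y_j^3>c^2T/(K_T+1)$, and $Q_{j^*}=4Q_j\le4000\,(c^2T)^{1/3}(K_T+1)^{2/3}$. Since $(c^2T)^{1/3}\le\sqrt{cT}$, the high-probability bound follows. The algorithm does not depend on $\delta$, so integrating the tail gives the bound in expectation.
\end{proof}

\subsection{Robust versions of arbitrary online algorithms}\label{sub:general}

Consider any online problem in which serving a request costs between $0$ and $D$, and moving between any two configurations costs at most $D$. Examples include paging, list update, and online combinatorial optimization with switching costs. A plan is now a sequence of requests. Let $\mathcal A$ be a randomized algorithm, given as a distribution over finitely many deterministic ones. Write $\overline{\mathrm{cost}}_{\mathcal A}(\sigma)$ for its expected cost on a sequence $\sigma$ fixed in advance.

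\begin{corollary}\label{cor:general}
For every such $\mathcal A$ and every $\varepsilon\in(0,1]$, there is an online algorithm $\mathcal A'$ with the following property. For every adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$, the realized sequence $\sigma$ satisfies
\[
\mathrm{cost}_{\mathcal A'}(\sigma)\le(1+\varepsilon)\,\overline{\mathrm{cost}}_{\mathcal A}(\sigma)+O\Big(\frac{D(K_T+1)}{\sqrt\varepsilon}+\frac{D\log(1/\delta)}{\varepsilon}\Big).
\]
The inequality also holds in expectation, without the term in $\delta$.
\end{corollary}

\begin{proof}
Take the deterministic algorithms as actions, and their costs divided by $D$ as losses. Let $p_t$ always be the distribution defining $\mathcal A$, so that $v_t=0$. Run $\TF(1,48/\sqrt\varepsilon)$, and after each jump move to the configuration of the newly chosen algorithm. Apply Proposition~\ref{prop:main} with $d_t\le2\ip{p_t}{\ell_t}$.
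\end{proof}

The exponent in $K_T/\sqrt\varepsilon$ cannot be improved in this generality (Appendix~\ref{app:lower}). For oblivious adversaries, \citet{KKKM} obtain high-probability competitive ratios by restarts. Unlike the framework of \citet{AT}, the corollary needs no structural assumption on $\mathcal A$. It does simulate the whole support of $\mathcal A$, so we make no claim of efficiency for it.

\section{Switching-budget PFE}\label{sec:budget}

\begin{theorem}\label{thm:budget}
Define
\[
R(\Lambda):=\min\Big\{T,\ \sqrt{T\Lambda}+\frac{T\Lambda}{S}+K\sqrt{\frac TS}+\frac{K^2T}{S^2}\Big\}.
\]
The minimax rate of $S$-switching-budget PFE against $K$ revisions is $\Theta(R(\log n))$. In detail:
\begin{itemize}
\item \emph{Upper bound in expectation:} An efficient $S$-budget algorithm, given $K$, has expected regret $O(R(\log n))$ against $K$ revisions.
\item \emph{Upper bound with high probability:} An efficient $S$-budget algorithm, given $K$ and $\delta\in(0,\frac12)$, has regret $O(R(\log(n/\delta)))$ against $K$ revisions with probability at least $1-\delta$.
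\item \emph{Lower bound:} An adversary with $K$ revisions forces expected regret $\Omega(R(\log n))$ on every $S$-budget algorithm. If $S\le T/12$, then $K$ looks suffice.
\end{itemize}
\end{theorem}

Some restriction on $S$ is needed for looks, because with $S=T$ one can draw from Hedge independently in every round.

\paragraph{Proof sketch.} $\TF$ may switch very often, but Proposition~\ref{prop:main} says that it then earns a profit. Following \citet{AT}, we restart whenever an allowance of switches is used up. Our allowances shrink geometrically, so that the budget is never exceeded. Later epochs therefore have worse guarantees, and each is paid for by the profit of the epoch before it.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:budget}]
Let $\Lambda:=\log n$ for the first bound and $\Lambda:=\log(n/\delta)$ for the second. With $C:=400$ and $C':=(48C)^2$, set
\[
\tilde K:=K+\sqrt{S\Lambda},\qquad y:=C'\Big(\sqrt{T/S}+\tilde KT/S^2\Big),\qquad c:=C\tilde Ky/S.
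\]
The two terms of $y$ give $T\le y^2S/C'^2$ and $cT\le Cy^2S/C'$. Hence
\begin{equation}\label{eq:param}
(1+c)T\le\frac{y^2S}{1152\,C}.
\end{equation}
For $j=0,1,\dots$, let
\[
y_j:=4^jy,\qquad c_j:=8^jc,\qquad S_j:=\lfloor S/2^{j+1}\rfloor,\qquad Q_j:=\tilde Ky_j.
\]
Call epoch $j$ \emph{active} if $y_j\ge48c_j$, or equivalently if $2^j\le S/(48C\tilde K)$. An active epoch runs $\TF(c_j,y_j)$ on a fresh copy of Hedge tuned for $c_j$. It ends at its $S_j$th jump, which is replaced by the first action of the next epoch. The first inactive epoch holds one action until the game ends. The number of switches is at most $\sum_jS_j\le S$.

Consider an active epoch $j$. By \eqref{eq:param} and the bounds $1+c_j\le8^j(1+c)$, $\sqrt{S\Lambda}\le\tilde K$ and $K+1\le2\tilde K$,
\[
25\sqrt{(1+c_j)T\log n}\le\frac{Q_j}2,\qquad\frac{96c_j(1+c_j)T}{y_j^2}\le\frac{Q_j}{12},\qquad20y_j(K+1)\le40Q_j.
\]
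Let $M^{(j)}$ be the value of the epoch's supermartingale when the epoch ends. Then \eqref{eq:hedge} and Proposition~\ref{prop:main} give
\begin{equation}\label{eq:epoch}
(\text{regret in epoch }j)+c_j\cdot(\text{jumps in epoch }j)\le41Q_j+M^{(j)}.
\end{equation}
The inactive epoch has $4^j>S^2/(C'\tilde K^2)$, and hence $Q_j>T$. It therefore satisfies \eqref{eq:epoch} with $M^{(j)}:=0$.

In an active epoch $S/2^{j+1}\ge24C\tilde K\ge10$, so $c_jS_j\ge0.45\cdot4^jcS=45Q_{j+1}$. Every epoch except the last makes exactly $S_j$ jumps, and the total regret is at most the sum of the epochs' regrets. Summing \eqref{eq:epoch} over the epochs that occur,
\[
\Regret\le45Q_0+\sum_j\big(M^{(j)}-4Q_j\big).
\]
By optional stopping, $\E[\Regret]\le45Q_0$. For the high-probability bound, a union bound shows that with probability at least $1-\delta$, every $j$ satisfies
\[
M^{(j)}\le\frac{441y_j^2}{c_j}\log\frac{2^{j+1}}\delta\le\frac{441}{C}\,2^j(j+1)\,\frac{yS\Lambda}{\tilde K}\le2Q_j.
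\]
In that case, too, $\Regret\le45Q_0$. Finally, $Q_0=O(\tilde K\sqrt{T/S}+\tilde K^2T/S^2)$. Since regret never exceeds $T$, both bounds are $O(R(\Lambda))$.
\end{proof}

\paragraph{Proof sketch of the lower bound.} The adversary plays a random walk whose steps last $B$ rounds each, and divides time into about $11S$ epochs. In about $K$ secret epochs, it looks at the algorithm's action and biases the walk against that action by a fraction of a standard deviation. The algorithm cannot recognize these epochs, and it must sit through most epochs without switching. Each attack thus gains about $\sqrt{BT/S}$, while each switch wins back at most $B-1$. Optimizing $K\sqrt{BT/S}-(B-1)S$ gives both terms in $K$. The full proof is in Appendix~\ref{app:lower}.

\section{Switching-budget MAB}\label{sec:mab}

A bandit algorithm cannot compare its action with the others, so it cannot tell when to flush. Adaptivity is correspondingly more expensive, and the two models separate.

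\begin{theorem}\label{thm:mab}
For $S\le T/12$, the minimax rate of $S$-switching-budget MAB is
\begin{itemize}
\item $\tilde\Theta\big(\min\{T,\ T\sqrt{n/S}+KT/S\}\big)$ against $K$ looks;
\item $\tilde\Theta\big(\min\{T,\ T\sqrt{n/S}+nKT/S\}\big)$ against $K$ revisions.
\end{itemize}
\end{theorem}

The upper bounds combine mini-batching with implicit exploration \citep{Neu}. A revision acts as a corruption of the feedback, and we compensate for it in the manner of \citet{Yang}.

\begin{proof}[Proof of the upper bounds]
Split time into $S$ blocks of length at most $B:=\lceil T/S\rceil$, and play one action $I_b\sim p_b$ in block $b$. Let $o_b\in[0,1]$ be its observed loss divided by $B$. Put $\gamma:=\sqrt{\log n/(nS)}$, and let $p_b$ be Hedge with rate $\gamma/2$ on the estimates
\[
\hat\ell_b(i):=z_bw_b(i),\qquad w_b(i):=\frac{\mathbf 1(I_b=i)}{p_b(i)+\gamma}.
\]
Against looks, $z_b:=o_b$. Against revisions, call $(I_b,\lfloor\log_2w_b(I_b)\rfloor)$ the \emph{type} of block $b$. Set $z_b:=o_b-2$ in the first $K$ blocks of each type, and $z_b:=o_b$ in the others. There are $O(n\log(nS))$ types.

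Fix the adversary's coins. We define vectors $a_b\in[0,1]^n$ that are determined before $I_b$ is drawn. Against revisions, $a_b$ is the normalized loss of block $b$ under the plan then in force. Against looks, it is already determined whether the block will contain a look. Let $a_b$ be all ones if it will, and the block's normalized loss otherwise. In both cases,
\begin{equation}\label{eq:mab}
\sum_ba_b(i)\le\frac1B\sum_t\ell_t(i)+K\qquad\text{and}\qquad\sum_b\hat\ell_b(i)\le\sum_ba_b(i)w_b(i).
\end{equation}
Only the second inequality for revisions needs an argument. Within a type, the weights $w_b(I_b)$ differ by a factor of at most $2$. There are at least as many discounted blocks of that type as blocks containing a revision, and each of the latter has $o_b\le a_b(I_b)+1$. So the discounts outweigh the revisions.

The inequality $x/(1+x)\le\log(1+x)$ gives $\exp(\gamma a_b(i)w_b(i))\le1+\gamma a_b(i)\mathbf 1(I_b=i)/p_b(i)$. Hence $\exp(\gamma\sum_ba_b(i)(w_b(i)-1))$ has mean at most $1$ for each $i$, and
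\[
\E\max_i\sum_ba_b(i)(w_b(i)-1)\le\frac{\log n}\gamma.
\]
Since $\frac\gamma2|\hat\ell_b|\le1$, the usual second-order bound for Hedge applies:
\[
\sum_b\ip{p_b}{\hat\ell_b}\le\min_i\sum_b\hat\ell_b(i)+\frac{2\log n}\gamma+\frac\gamma2\sum_b\ip{p_b}{\hat\ell_b^2}.
\]
Here $\ip{p_b}{\hat\ell_b}\ge z_b-\gamma/p_b(I_b)$, $\ \ip{p_b}{\hat\ell_b^2}\le4/p_b(I_b)$, and $\E[1/p_b(I_b)]=n$. Together with \eqref{eq:mab}, these give
\[
\frac{\E[\Regret]}B\le K+\frac{3\log n}\gamma+3\gamma nS+\E\sum_b(o_b-z_b).
\]
The last term is $0$ against looks and $O(nK\log(nS))$ against revisions.
\end{proof}

The lower bounds are proved in Appendix~\ref{app:mab}.

\section{Conclusions}

Learning with few switches tolerates much more adaptivity than the known algorithms suggest. With full information, about $\sqrt{S\log n}$ revisions leave the regret unchanged, even if the adversary sees the algorithm's internal state. The reason is that losses which force frequent defensive switches can also be exploited, at a profit that covers those switches.

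Several questions remain. Our switching-cost algorithm adapts to $K$ and $\delta$, but our switching-budget algorithm is given both, and we do not know the price of adapting under a hard budget. We have not determined the rate against looks for $T/12<S<T$, or the logarithmic factors for MAB. Finally, it would be useful to implement Corollary~\ref{cor:general} efficiently, given only the ability to run $\mathcal A$.

\begin{thebibliography}{99}
\small
\bibitem[Altschuler and Talwar(2018)]{AT} J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. In \emph{COLT}, 2018. arXiv:1803.01548.
\bibitem[Arora et al.(2012)]{ADT} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In \emph{ICML}, 2012.
\bibitem[Ben-David et al.(1994)]{BBKTW} S.~Ben-David, A.~Borodin, R.~Karp, G.~Tardos, and A.~Wigderson. On the power of randomization in on-line algorithms. \emph{Algorithmica}, 11, 1994.
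\bibitem[Cesa-Bianchi et al.(2013)]{CDS} N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir. Online learning with switching costs and other adaptive adversaries. In \emph{NeurIPS}, 2013.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Chen et al.(2020)]{CYLK} L.~Chen, Q.~Yu, H.~Lawrence, and A.~Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. In \emph{NeurIPS}, 2020.
\bibitem[Dekel et al.(2014)]{DDKP} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014.
\bibitem[Devroye et al.(2013)]{DLN} L.~Devroye, G.~Lugosi, and G.~Neu. Prediction by random-walk perturbation. In \emph{COLT}, 2013.
\bibitem[Gan(2026)]{Gan} C.~Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
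\bibitem[Geulen et al.(2010)]{GVW} S.~Geulen, B.~V\"ocking, and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In \emph{COLT}, 2010.
\bibitem[Kalai and Vempala(2005)]{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.
\bibitem[Komm et al.(2014)]{KKKM} D.~Komm, R.~Kr\'alovi\v{c}, R.~Kr\'alovi\v{c}, and T.~M\"omke. Randomized online algorithms with high probability guarantees. In \emph{STACS}, 2014.
\bibitem[Neu(2015)]{Neu} G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.
\bibitem[Sadigurschi et al.(2023)]{SSS} M.~Sadigurschi, M.~Shechner, and U.~Stemmer. Relaxed models for adversarial streaming: the bounded interruptions model and the advice model. In \emph{ESA}, 2023.
\bibitem[Sherman and Koren(2021)]{SK} U.~Sherman and T.~Koren. Lazy OCO: online convex optimization on a switching budget. In \emph{COLT}, 2021.
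\bibitem[Vovk(2008)]{Vovk} V.~Vovk. Continuous-time trading and the emergence of volatility. \emph{Electronic Communications in Probability}, 13, 2008.
\bibitem[Yang et al.(2020)]{Yang} L.~Yang, M.~Hajiesmaili, M.~S.~Talebi, J.~C.~S.~Lui, and W.~S.~Wong. Adversarial bandits with corruptions: regret lower bound and no-regret algorithm. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Lower bounds for PFE}\label{app:lower}

Oblivious adversaries already force $\Omega(\min\{T,\sqrt{cT\log n}\})$ under switching costs, and $\Omega(\min\{T,\sqrt{T\log n}+T\log n/S\})$ under a budget \citep[Sections 1.1 and 3]{AT}. It remains to prove the terms in $K$, so assume $K\ge1$.

We use the following \emph{attack schedule} on $N\ge K$ epochs. Each epoch is attacked with probability $\kappa:=K/(2N)$, using a fresh coin, until $K$ attacks have occurred. The number of attacks is $A=\min\{U,K\}$, where $U$ is binomial with parameters $N$ and $\kappa$. Since $\min\{U,K\}\ge U-U(U-1)/(2K)$,
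\begin{equation}\label{eq:attacks}
\E[A]\ge K/2-K/8=3K/8.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $N\ge K$, $m$ and $B$ be positive integers with $NmB\le T-1$. There is an adversary with $K$ looks for which $\min_i\sum_t\ell_t(i)\le T/2$ always holds, and against which every algorithm satisfies
\[
\E\sum_t\ell_t(i_t)-\frac T2\ \ge\ \frac{KB\sqrt m}{32}-\Big(B-1+\frac{KB\sqrt m}{6N}\Big)\E[\Switches].
\]
\end{lemma}

\begin{proof}
Give action $1$ the sign $\sigma(1)=1$, and all other actions the sign $-1$. The losses are $\ell_t(i)=(1+\sigma(i)x_t)/2$, where $x_t\in\{-1,0,1\}$. The total losses of actions $1$ and $2$ add up to $T$, which proves the first claim. The left side of the inequality equals $\frac12\E\sum_t\sigma(i_t)x_t$.

After round $1$, form $N$ epochs, each consisting of $m$ blocks of $B$ rounds. Set $x_t=0$ outside the epochs. In the $j$th block of an epoch, $x_t$ is a constant sign $\xi_j$. In an unattacked epoch, the signs are independent and uniform. In an attacked epoch, the adversary looks at the sign $\sigma_0$ of the action played just before the epoch. It then draws the signs independently with mean $\beta\sigma_0$, where $\beta:=1/(3\sqrt m)$.

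Fix an epoch and condition on its past, which determines the attack probability $\pi\in\{0,\kappa\}$. Let $G$ be the event that the algorithm switches in the epoch, possibly in its first round. The two laws of $(\xi_j)$ have relative entropy at most $m\beta^2=1/9$. By Pinsker's inequality, their total variation distance is less than $1/4$. Hence $\Prob(G\mid\text{attack})\le\Prob(G)+1/4$.

Let $\sigma_j$ be the sign played in the first round of block $j$. It is chosen before $\xi_j$ is seen, and it equals $\sigma_0$ outside $G$. Therefore
\[
\E[\sigma_j\xi_j]=\pi\beta\,\E[\sigma_j\sigma_0\mid\text{attack}]\ge\pi\beta\big(1-2\Prob(G\mid\text{attack})\big)\ge\beta\big(\pi/2-2\kappa\Prob(G)\big).
\]
A block contributes $B\sigma_j\xi_j$ to $\sum_t\sigma(i_t)x_t$, unless the algorithm switches inside it. In that case the contribution falls by at most $2(B-1)$. Summing over blocks and epochs,
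\[
\E\sum_t\sigma(i_t)x_t\ge\frac{B\sqrt m}3\Big(\frac{\E[A]}2-2\kappa\,\E[\Switches]\Big)-2(B-1)\,\E[\Switches].
\]
Now apply \eqref{eq:attacks} and divide by $2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cost}]
If $4c>T$, the oblivious bound is already $\Omega(T)$. Otherwise we may assume $Q:=T/(4cK)\ge1$, because the bound proved below is $\Omega(T)$ at $K=\lfloor T/(4c)\rfloor$. Take
\[
B:=\lceil c/2\rceil,\qquad m:=\lfloor Q^{2/3}\rfloor,\qquad N:=\lceil K\sqrt m\rceil.
\]
Then $NmB\le2Km^{3/2}c\le T/2\le T-1$. The coefficient of $\E[\Switches]$ in Lemma~\ref{lem:lower} is at most $c/2+c/6<c$. Hence, for a universal $c_0>0$,
\begin{equation}\label{eq:costlower}
\E\Big[\sum_t\ell_t(i_t)+c\cdot\Switches\Big]-\frac T2\ge\frac{KB\sqrt m}{32}\ge c_0(cK)^{2/3}T^{1/3}.
\end{equation}
The best action has loss at most $T/2$, so this proves the claim.
\end{proof}

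Inequality \eqref{eq:costlower} also shows that Corollary~\ref{cor:general} is sharp. Take $n=2$ and $c=1$, and let $\mathcal A$ hold a uniformly random action. Its expected cost on each of these sequences is $T/2$. For small $\varepsilon$ and $T=\lfloor K(c_0/\varepsilon)^{3/2}\rfloor$, every algorithm has expected cost at least $(1+\varepsilon)T/2+\Omega(K/\sqrt\varepsilon)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:budget}]
First let $S\le T/12$. We may assume $K\le S$, because the claimed bound is already $\Omega(T)$ at $K=S$. Take $N:=11S$ and $L:=\lfloor(T-1)/N\rfloor\ge\max\{1,T/(24S)\}$. For any integer $1\le B\le L$, Lemma~\ref{lem:lower} with $m:=\lfloor L/B\rfloor\ge L/(2B)$ gives
\[
\E[\Regret]\ge\frac{KB\sqrt m}{64}-(B-1)S\ge\frac{K\sqrt{BL}}{100}-(B-1)S.
\]
The choice $B=1$ yields $\Omega(K\sqrt{T/S})$. The choice $B=\lceil LK^2/(200S)^2\rceil$ yields at least $K^2L/(40000\,S)=\Omega(K^2T/S^2)$.

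If $S>T/12$, both terms are $O(K)$. An adversary with $K$ revisions starts from the all-zero plan. In each of the first $K$ rounds, it gives loss $1$ to the current action alone. This forces regret at least $K-K/n\ge K/2$.
\end{proof}

\section{Lower bounds for MAB}\label{app:mab}

Oblivious adversaries force regret $\Omega(\min\{T,T\sqrt{n/S}/\log^{3/2}T\})$ \citep[Section 4]{AT}. We prove the remaining terms of Theorem~\ref{thm:mab}. In both constructions, all losses are $1$ unless stated otherwise.

\paragraph{Looks.} As before, assume $1\le K\le S$. After round $1$, form $N:=6S$ epochs of length $B:=\lfloor(T-1)/N\rfloor=\Omega(T/S)$, and use the attack schedule. In an attacked epoch, the adversary looks at the action played just before the epoch, and gives all other actions loss $0$ throughout the epoch.

Relative to a total loss of $T$, the best action saves at least $BA(1-1/n)\ge BA/2$. The algorithm saves nothing in an epoch unless the epoch is attacked and the algorithm switches in it. Until its first switch in an epoch, it observes only ones. So, given the past, the event that it switches is independent of that epoch's attack coin. Its expected saving is therefore at most $B\kappa S=BK/12$. By \eqref{eq:attacks},
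\[
\E[\Regret]\ge BK\Big(\frac3{16}-\frac1{12}\Big)=\Omega(KT/S).
\]

\paragraph{Revisions.} For $K<32$, the claim follows from the oblivious bound. Otherwise, form $N:=\lceil32S/(nK)\rceil\le S$ disjoint windows of length $B:=\lfloor T/N\rfloor$. The adversary chooses an action $i^*$ and a window uniformly at random. Its initial plan gives $i^*$ loss $0$ in that window. Whenever the algorithm plays $i^*$ in the window, the adversary revises all remaining losses to $1$, including the current one. When the algorithm leaves $i^*$, the adversary restores the zeros, provided that at least two revisions remain. This uses at most $K$ revisions.

The algorithm observes only ones, so its actions are independent of $i^*$ and the window. Call a maximal stretch of one action within a window a \emph{visit}. There are at most $S+N\le2S$ visits in total. The number of visits to the chosen pair thus has mean at most $2S/(nN)\le K/16$, and it exceeds $K/4$ with probability at most $1/4$.

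Outside this event the zeros are always restored, so the regret equals the number of rounds of the window spent away from $i^*$. That number is at most $B$ and has mean $B(1-1/n)\ge B/2$. Since the regret is never negative,
\[
\E[\Regret]\ge B/2-B/4=\Omega\big(\min\{T,nKT/S\}\big).
\]
This completes the proof of Theorem~\ref{thm:mab}. \qed

\end{document}
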